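# Martingale Measures with a Singular Part and the Robust Projection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For utility functions on the positive half-line, the dual of the (robust) utility maximization problem may have no solution among the absolutely continuous martingale measures. We show that ordinary local martingale measures suffice if they may have a singular part. Let the prices of finitely or countably many assets be non-negative, locally bounded semimartingales. Under any extended martingale measure of Föllmer and Gundel, one final jump at the default time turns all non-negative value processes into non-negative local martingales. If the prices generate the filtration, we obtain a convex class of local martingale measures on the path space itself. It contains a robust $f$-projection for every convex $f$ and every convex, weakly compact set of absolutely continuous models. For finitely many bounded assets, under an equicontinuity condition and for strictly positive optimal wealth, the projection which solves the utility problem can be chosen as a weak limit of equivalent martingale measures that yields marginal utility based prices for all bounded continuous claims.

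*Key words:* martingale measures, supermartingale deflators, Föllmer measure, $f$-divergence, robust utility, utility based prices, large financial markets.

*Mathematics Subject Classification (2020):* Primary: 60G44, 91G10; Secondary: 60G48, 91G20, 94A17

## 1 Introduction

Convex duality turns the choice of an optimal portfolio into a projection problem. One looks for the martingale measure which is closest to the model of the investor, and one reads off the optimal claim from its density. This idea goes back to He and Pearson [11] and to Karatzas, Lehoczky, Shreve, and Xu [17]. Since the work of Kramkov and Schachermayer [20] it is known that the closest measure may fail to exist. We show that, for non-negative and locally bounded prices, the only obstacle is the requirement of absolute continuity.

Let the price process $X$ be a semimartingale under a reference measure $R$. A *martingale measure* is a probability measure under which $X$ is a local martingale. We write $\mathcal P$ and $\mathcal P_e$ for the martingale measures which are absolutely continuous, respectively equivalent, with respect to $R$. For a convex function $f$ the $f$-divergence is

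$$f(P|Q)=E_Q\Big[f\Big(\frac{dP^a}{dQ}\Big)\Big]+P^s[\Omega]\lim_{x\to\infty}\frac{f(x)}x, \tag{1}$$

where $P=P^a+P^s$ is the Lebesgue decomposition with respect to $Q$. An investor with utility function $u$ and a class $\mathcal Q$ of models $Q\ll R$ evaluates a claim $H$ by

$$U(H)=\inf_{Q\in\mathcal Q}E_Q[u(H)]. \tag{2}$$

The dual problem is to minimize $f(P|Q)$ over both arguments, where $f(x)=v(\lambda_0x)$ and $v$ is the convex conjugate of $u$. A minimizing pair $(P_0,Q_0)$ should yield the optimal claim

$$H_0=(u')^{-1}\Big(\lambda_0\frac{dP_0}{dQ_0}\Big). \tag{3}$$

For weakly compact $\mathcal Q$, Föllmer and Gundel [9] prove that a minimizer exists in $\mathcal P\times\mathcal Q$ if $f$ grows superlinearly. If $u$ is defined on the half-line, then $f(x)/x\to0$, and a minimizing sequence can lose mass. The known solutions leave the class of martingale measures. Kramkov and Schachermayer [20] and Schied and Wu [25] use supermartingales, and Cvitanić, Schachermayer, and Wang [5] use finitely additive measures.

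Föllmer and Gundel set out to keep the notion of a martingale measure. They represent the supermartingale as a probability measure on a space with an additional default time $\zeta$. Under these *extended martingale measures*, however, prices are set to zero at $\zeta$, and they are only supermartingales. The question remains whether there is a martingale measure, in the usual sense, for which (3) holds.

There are partial answers. For continuous prices the classical dual optimizer is a local martingale (Larsen and Žitković [21]), and prices are local martingales up to $\zeta$; see also Biagini, Bouchard, Kardaras, and Nutz [1]. The closest work is that of Imkeller and Perkowski [14]. For finitely many locally bounded assets they characterize the absence of arbitrage of the first kind by a dominating measure under which $X$, stopped just before $\zeta$, is a local martingale. For predictable $X$ they can start from any supermartingale deflator. With general jumps they need a local martingale deflator, as provided by Takaoka and Schweizer [26], and the dual optimizer need not be of this kind. For logarithmic utility, Kabanov, Kardaras, and Song [16] enforce this property by a small change of the model. In static moment problems it is well known that entropy minimizers can have a singular part; see Borwein and Lewis [2]. Our results are a counterpart of this last phenomenon for semimartingale models.

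In Section 2 we work in the setting of [9], but with finitely or countably many assets. Theorem 2.3 shows that every extended martingale measure becomes a martingale measure if prices make a suitable jump at $\zeta$. This jump drives no non-negative value process below zero.

In Section 3 we dispense with the enlarged space, assuming that the prices generate the filtration. We define a class $\mathcal P^*$ of martingale measures on the space of price paths by one condition: a portfolio which is solvent under $R$ stays solvent. Our main result is Theorem 3.3. It says that the densities of the measures in $\mathcal P^*$ are supermartingale deflators, and that every deflator is dominated at the final time by such a density. It implies a fundamental theorem of asset pricing for countably many assets, where local martingale deflators need not exist.

In Section 4 we show that $\mathcal P^*$ contains a robust $f$-projection for every convex $f$ if $\mathcal Q$ is convex and weakly compact. The two existence theorems of [9] thus hold within a single class of martingale measures. For finitely many assets, and under the usual conditions of no arbitrage and finiteness, formula (3) is restored, and $H_0$ is replicated by a true $P_0$-martingale.

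A measure with a singular part need not assign sensible prices to derivatives. In Section 5 we show that it can be chosen to do so. Here we assume finitely many bounded assets, strictly positive optimal wealth, and an equicontinuity condition for one equivalent martingale measure. Examples show that neither this condition nor the local boundedness of $X$ can simply be omitted.

## 2 Extended Martingale Measures and the Final Jump

Let $(\Omega,\mathcal F,R)$ carry a right-continuous filtration $(\mathcal F_t)_{0\le t\le T}$ such that $\mathcal F_T=\mathcal F$ and $\mathcal F_0$ is trivial for $R$. Since singular measures will appear, we do not complete the filtration. Stopping times, predictable processes, and right-continuous adapted processes are taken in versions for $(\mathcal F_t)$; see Perkowski and Ruf [23], Appendix A. A localizing sequence is an increasing sequence of stopping times which almost surely reaches $T$.

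Throughout the paper $X=(X^i)$ has $d\in\{1,2,\dots,\infty\}$ components, and each $X^i$ is a non-negative, locally bounded semimartingale under $R$. Let $\mathcal V(x)$ be the class of value processes

$$V_t=x+\int_0^t\xi_s\,dX_s\ge0\qquad(0\le t\le T),$$

where $\xi$ is predictable, involves only finitely many assets, and is $X$-integrable under $R$. Put $\mathcal V:=\bigcup_{x\ge0}\mathcal V(x)$. The class $\mathcal Y$ of *supermartingale deflators* consists of all right-continuous adapted processes $Z\ge0$ with $Z_0\le1$ such that $ZV$ is an $R$-supermartingale for every $V\in\mathcal V$.

**Assumption 2.1.** $(\mathcal F_t)$ is the right-continuous modification of a standard system $(\mathcal F_t^0)$. That is, each $(\Omega,\mathcal F_t^0)$ is standard Borel, and decreasing sequences of atoms along increasing times have a non-empty intersection.

Let $\bar\Omega:=\Omega\times((0,T]\cup\{\infty\})$, with second coordinate $\zeta$. Let $\bar{\mathcal F}_t$ be generated by the sets $A\times(s,\infty]$ with $A\in\mathcal F_s$ and $s\le t$. Then $\bar{\mathcal F}_T$ is the predictable $\sigma$-field. The trace of $\bar{\mathcal F}_t$ on $\{\zeta>t\}$ consists of the sets $A\times(t,\infty]$ with $A\in\mathcal F_t$. If $Y$ is predictable, then $Y_\zeta1_{\{\zeta\le t\}}$ is $\bar{\mathcal F}_t$-measurable.

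By Föllmer [8], every right-continuous supermartingale $Z\ge0$ with $Z_0=1$ induces a probability measure $\bar P$ on $\bar{\mathcal F}_T$ such that

$$\bar P[A\times(t,\infty]]=E_R[Z_t;A]\qquad(A\in\mathcal F_t,\ t\le T). \tag{4}$$

In particular, an $R$-null set in $\mathcal F_t$ is $\bar P$-null on $\{\zeta>t\}$. Moreover, $ZV$ is an $R$-supermartingale if and only if $(V_t1_{\{t<\zeta\}})$ is a $\bar P$-supermartingale.

**Definition 2.2** ([9])**.** $\bar P$ is called an *extended martingale measure* if $Z\in\mathcal Y$.

Suppose that prices jump by $J_\zeta$ at time $\zeta$, where $J=(J^i)$ is predictable, and then stay constant. The strategy $\xi$ of a value process $V$ now generates the process

$$\tilde V_t:=V_t1_{\{t<\zeta\}}+(V_{\zeta-}+\xi_\zeta\cdot J_\zeta)1_{\{\zeta\le t\}}. \tag{5}$$

Taking $V=X^i$ we obtain the continued price process $\tilde X$.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $\bar P$ be given by (4). Then $\bar P$ is an extended martingale measure if and only if there is a predictable process $J$ such that, for every $V\in\mathcal V$, the process $\tilde V$ is a well defined non-negative local martingale with respect to $\bar P$ and $(\bar{\mathcal F}_{t+})$. In this case $\bar P$ is a martingale measure for $\tilde X$.*

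We prepare the proof with two lemmas. The first describes $\bar P$ in terms of the Doob–Meyer decomposition $Z=M-D$, where $M$ is a local martingale and $D$ is predictable and increasing with $D_0=0$. The second identifies $J$.

Fix a localizing sequence $(\tau_k)$ such that each $M^{\tau_k}$ is a martingale, and put

$$\Sigma:=\{(\omega,t):t\le\tau_k(\omega)\text{ for some }k\}.$$

**Lemma 2.4.** *(i) For every stopping time $\tau\le T$ and every $\mathcal F_\tau$-measurable $G\ge0$,*

$$E_{\bar P}[G;\zeta>\tau]=E_R[Z_\tau G].$$

*(ii) On $\Sigma$ the measure $\bar P$ coincides with $R\otimes dD$. In particular, $R$-evanescent predictable subsets of $\Sigma$ are $\bar P$-null.*

*Proof.* If $\tau$ takes finitely many values, (i) follows from (4). In general take such stopping times $\tau^{(n)}\downarrow\tau$ and $A\in\mathcal F_\tau$. The sets $\{\zeta>\tau^{(n)}\}$ increase to $\{\zeta>\tau\}$, and $E_R[Z_{\tau^{(n)}};A]\to E_R[Z_\tau;A]$ by Fatou's lemma and optional sampling.

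For $A\in\mathcal F_s$ put $A':=A\cap\{\tau_k>s\}$. By (i),

$$\bar P[A;\,s<\zeta\le\tau_k]=E_R[Z_s-Z_{\tau_k};A']=E_R[D_{\tau_k}-D_s;A'].$$

The sets $A\times(s,\infty]$ form a generating $\pi$-system, and (ii) follows. ∎

**Lemma 2.5.** *If $Z\in\mathcal Y$, there is a predictable process $J$, vanishing outside $\Sigma$, such that for every $V\in\mathcal V$ the increasing process in the Doob–Meyer decomposition of $ZV$ is*

$$D^V=\int(V_-+\xi\cdot J)\,dD. \tag{6}$$

*In particular $V_-+\xi\cdot J\ge0$ holds $R\otimes dD$-almost everywhere.*

*Proof.* Since $X^i\in\mathcal V$, the product $ZX^i$ is a supermartingale. Let $D^i$ be its increasing process. If $X^i\le c$ up to a stopping time $\tau$, then $c-X^i_{\cdot\wedge\tau}\in\mathcal V$. Thus $Z(c-X^i)$ is a supermartingale up to $\tau$, and $dD^i\le c\,dD$ up to $\tau$. By local boundedness, $D^i$ has a predictable density with respect to $D$. Define

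$$J^i:=\frac{dD^i}{dD}-X^i_-$$

on $\Sigma$, and $J^i:=0$ elsewhere. The semimartingale $L^i:=ZX^i-\int X^i_-\,dZ$ is special, and its predictable part of finite variation is $-\int J^i\,dD$.

Since $dL^i=Z_-\,dX^i+d[Z,X^i]$, integration by parts gives

$$1_{\{|\xi|\le n\}}\,d(ZV)=1_{\{|\xi|\le n\}}\,(V_-\,dZ+\xi\,dL).$$

The integrands are locally bounded. Comparing the predictable parts of finite variation we obtain $dD^V=(V_-+\xi\cdot J)\,dD$ on $\{|\xi|\le n\}$ for every $n$. ∎

*Proof of Theorem 2.3.* If $\tilde V$ is a non-negative local martingale, then $V_t1_{\{t<\zeta\}}=\tilde V_t1_{\{t<\zeta\}}$ is a supermartingale. So the condition is sufficient.

Conversely, let $Z\in\mathcal Y$, take $J$ from Lemma 2.5, and fix $V\in\mathcal V(x)$. Since $(V_t1_{\{t<\zeta\}})$ is a non-negative right-continuous $\bar P$-supermartingale, the limit $V_{\zeta-}$ exists and is finite $\bar P$-almost surely on $\{\zeta\le T\}$. Thus $\tilde V$ is well defined. It is non-negative on $\Sigma$ by the two lemmas, and outside $\Sigma$ because $J=0$ there.

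Choose a localizing sequence $\sigma_k\le\tau_k$ such that $(ZV+D^V)^{\sigma_k}$ is an $R$-martingale. The process $(\tilde V_{t\wedge\sigma_k})$ is adapted to $(\bar{\mathcal F}_t)$, and its increments after time $s$ vanish outside $\{\zeta>s,\ \sigma_k>s\}$. For $s<t$ and $A\in\mathcal F_s$ with $A\subseteq\{\sigma_k>s\}$, Lemma 2.4 and (6) yield

$$E_{\bar P}[\tilde V_{t\wedge\sigma_k};A\times(s,\infty]]
=E_R\big[(ZV)_{t\wedge\sigma_k}+D^V_{t\wedge\sigma_k}-D^V_s;A\big]
=E_R[Z_sV_s;A].$$

The last term equals $E_{\bar P}[\tilde V_s;A\times(s,\infty]]$. Hence $(\tilde V_{t\wedge\sigma_k})$ is a $\bar P$-martingale. By right-continuity this also holds for $(\bar{\mathcal F}_{t+})$.

The sequence $(\sigma_k)$ need not be localizing under $\bar P$. We claim that nevertheless

$$\tilde V_{t\wedge\sigma_k}\to\tilde V_t\quad\text{for all }t\le T,\qquad\bar P\text{-a.s.} \tag{7}$$

This is clear outside the set $C:=\{\sigma_k<\zeta\wedge T\text{ for all }k\}$. Put $\sigma:=\lim_k\sigma_k$. The event $\{\sigma_k<T\text{ for all }k\}$ is an $R$-null set in $\mathcal F_\sigma$. By Lemma 2.4 (i) we therefore have $\sigma=\zeta$ almost surely on $C$. By Lemma 2.4 (ii), $C\cap\Sigma$ is null, so $J_\zeta=0$ almost surely on $C$. Thus on $C$ the times $\sigma_k$ increase to $\zeta$ and $\tilde V$ is continuous at $\zeta$. This proves (7).

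Finally let $\rho_m:=\inf\{t:\tilde V_t>m\}\wedge T$. Optional stopping, (7), and Fatou's lemma give $E_{\bar P}[\tilde V_{\rho_m}]\le x$. Since $\tilde V_{t\wedge\rho_m\wedge\sigma_k}\le m\vee\tilde V_{\rho_m}$, dominated convergence shows that $\tilde V^{\rho_m}$ is a martingale. The sequence $(\rho_m)$ is localizing under $\bar P$ because $\tilde V$ has càdlàg paths. ∎

**Corollary 2.6.** *Let $\bar P$ be an extended martingale measure, and let $V\in\mathcal V(x)$ satisfy $E_R[Z_TV_T]=x$. Then $\tilde V$ is a $\bar P$-martingale, and $\tilde V_T=0$ almost surely on $\{\zeta\le T\}$.*

*Proof.* $\tilde V$ is a supermartingale, and $E_{\bar P}[\tilde V_T]=x+E_{\bar P}[\tilde V_T;\zeta\le T]$. ∎

**Remark 2.7.** The corollary applies to the optimal value process and the dual optimizer of a utility maximization problem. The default time is then the moment of ruin of the optimal strategy. On $\Sigma$ ruin comes with the jump $J_\zeta$. Outside $\Sigma$ it is announced by $(\tau_k)$, and prices do not jump.

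## 3 Martingale Measures on Path Space

From now on $\Omega=D([0,T];\mathbb R_+^d)$ is the space of càdlàg paths, $X$ is the coordinate process, and $(\mathcal F_t)$ is the right-continuous filtration generated by $X$. We keep the assumptions on $R$ from the beginning of Section 2. Assumption 2.1 is no longer imposed.

Let $\Pi$ be the class of bounded predictable processes $\pi$, involving finitely many assets, such that $R$-almost surely

$$\pi_t\cdot\Delta X_t\ge-1\qquad\text{for all }t\in(0,T]. \tag{8}$$

Here $\pi$ describes the holdings per unit of wealth, and (8) ensures that the stochastic exponential $V^\pi:=\mathcal E(\int\pi\,dX)$ is non-negative.

**Definition 3.1.** A martingale measure $P$ on $(\Omega,\mathcal F)$ is called *compatible with $R$* if for every $\pi\in\Pi$ there is an $R$-evanescent predictable set $N$ such that $\pi1_{N^c}$ satisfies (8) $P$-almost surely. We denote the class of these measures by $\mathcal P^*$.

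**Remark 3.2.** The class $\mathcal P^*$ is convex, and its absolutely continuous members are exactly the measures in $\mathcal P$. Some condition of compatibility is needed. The path $X_t=e^t$ offers a sure profit, but it has positive probability under the law of the martingale $e^t1_{\{t<\tau\}}$, where $\tau$ is a standard exponential time.

For any probability measure $P$, let $Z^P_t$ be the density of the absolutely continuous part of $P$ with respect to $R$ on $\mathcal F_t$, in a right-continuous version. We call $Z\in\mathcal Y$ *maximal* if $Z'\in\mathcal Y$ and $Z'_T\ge Z_T$ imply $Z'_T=Z_T$ $R$-almost surely.

**Theorem 3.3.** *(i) If $P\in\mathcal P^*$, then $Z^P\in\mathcal Y$.*

*(ii) For every $Z\in\mathcal Y$ there is $P\in\mathcal P^*$ such that $Z^P_T\ge Z_T$ $R$-almost surely.*

*In particular, if $Z$ is maximal, then $Z_T\,dR$ is the absolutely continuous part of a martingale measure on $\Omega$.*

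Part (i) uses the following approximation.

**Lemma 3.4.** *For $x>0$ and $V\in\mathcal V(x)$ there are $\pi^n\in\Pi$ such that $xV^{\pi^n}\to V$ uniformly on $[0,T]$ in $R$-probability.*

*Proof.* For $\varepsilon>0$ the process $\pi:=\xi/(V_-+\varepsilon)$ is $X$-integrable and satisfies (8), and $V+\varepsilon=(x+\varepsilon)\,\mathcal E(\int\pi\,dX)$. The truncations $\pi1_{\{|\pi|\le n\}}$ belong to $\Pi$. Their integrals converge to $\int\pi\,dX$ in the semimartingale topology, and hence the stochastic exponentials converge. Now let $\varepsilon\downarrow0$ and take a diagonal sequence. ∎

*Proof of Theorem 3.3.* (i) Let $\pi\in\Pi$. After a change on an $R$-evanescent set, $\pi$ satisfies (8) under $P$ as well. The components of $X$ are semimartingales under $\mu:=(P+R)/2$; see Jacod and Shiryaev [15], Theorem III.3.40. The process $V^\pi$, computed under $\mu$, is a version for both measures. Under $P$ it is a non-negative local martingale, hence a supermartingale.

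Let $C_t$ be the set where the density of $R$ with respect to $\mu$ on $\mathcal F_t$ is positive. For $s<t$ we have $C_t\subseteq C_s$ $\mu$-almost surely. Thus, for $A\in\mathcal F_s$,

$$E_R[Z^P_tV^\pi_t;A]=E_P[V^\pi_t;A\cap C_t]\le E_P[V^\pi_s;A\cap C_s]=E_R[Z^P_sV^\pi_s;A].$$

Non-negative supermartingales are stable under convergence in probability. By Lemma 3.4, $Z^P(V+\varepsilon)$ is therefore a supermartingale for every $V\in\mathcal V$ and $\varepsilon>0$, and so is $Z^PV$. Finally $Z_0^P\le1$, since $\mathcal F_0$ is trivial.

(ii) If $Z_0=0$, then $Z_T=0$, and the point mass at a constant path will do. Otherwise we divide by $Z_0$ and assume $Z_0=1$.

Let $\Omega^\circ\supseteq\Omega$ be the space of paths in $\mathbb R_+^d\cup\{\partial\}$ which are càdlàg before a lifetime and equal to the cemetery state $\partial$ from then on. No left limit at the lifetime is required. The canonical filtration of $\Omega^\circ$ is a standard system; see [8], Meyer [22], and [23]. We view $R$ as a measure on $\Omega^\circ$ and put $X:=0$ at $\partial$. The filtration and the predictable $\sigma$-field of $\Omega$ are the traces of those of $\Omega^\circ$, so all processes can be extended. Now apply Theorem 2.3 on $\Omega^\circ$.

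By (4), $\bar P$-almost surely the lifetime is not smaller than $\zeta$. So the path $\tilde X(\omega,\zeta)$ agrees with $\omega$ before $\zeta$, and it belongs to $\Omega$. Let $P$ be its law. The proof of Theorem 2.3 shows that $\tilde X^i$ is a martingale when stopped on first exceeding a given level. These stopping times are functionals of the path, and so $P$ is a martingale measure. The set $\{\zeta=\infty\}$ contributes the measure $Z_T\,dR$ to $P$. Hence $Z^P_T\ge Z_T$.

It remains to check compatibility. Let $\pi\in\Pi$ and $\theta\in(0,1)$. Lemma 2.5, applied to the strictly positive process $V^{\theta\pi}$, gives $1+\theta\pi\cdot J\ge0$ almost everywhere with respect to $R\otimes dD$. Letting $\theta\uparrow1$ and using Lemma 2.4 we obtain

$$\pi_\zeta\cdot J_\zeta\ge-1\qquad\bar P\text{-a.s. on }\{\zeta\le T\}. \tag{9}$$

Since $\pi_t$ depends only on the path on $[0,t)$, it has the same value at $\omega$ and at $\tilde X(\omega,\zeta)$ for $t\le\zeta$. A violation of (8) up to a fixed time $q$ is an $R$-null event in $\mathcal F_q$, so by (4) no violation occurs before $\zeta$. None occurs at $\zeta$ by (9), and after $\zeta$ there are no jumps. Thus $P\in\mathcal P^*$. ∎

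The model admits *no arbitrage of the first kind* if $\{V_T:V\in\mathcal V(1)\}$ is bounded in $R$-probability. For $d<\infty$ the following characterization is a variant of the result of Imkeller and Perkowski [14]. The new case is $d=\infty$.

**Corollary 3.5.** *There is no arbitrage of the first kind if and only if $R\ll P$ for some $P\in\mathcal P^*$.*

*Proof.* We have $R\ll P$ if and only if $Z^P_T>0$ $R$-almost surely. In that case the bound $E_R[Z_T^PV_T]\le1$ for $V\in\mathcal V(1)$ implies boundedness in probability.

Conversely, Rokhlin [24] has shown for an arbitrary family of assets that boundedness in probability implies the existence of a supermartingale deflator with $Z_T>0$. Passing to right limits on $[0,T)$ we may assume $Z\in\mathcal Y$, and Theorem 3.3 (ii) applies. ∎

**Example 3.6.** For $d=\infty$ the final jump cannot be avoided by a better choice of the deflator. Let $n$ be a random integer which takes every value $1,2,\dots$ with positive probability. Let $X^i_t=2^{-i-1}$ for $t<T$ and $X_T^i=1_{\{n=i\}}$. If $Z_T\ge0$ is integrable and $E_R[Z_T\Delta X^i_T]=0$ for all $i$, then summation gives $E_R[Z_T]=\frac12E_R[Z_T]$, so $Z_T=0$. In particular there is no local martingale deflator.

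Now give mass $2^{-i-1}$ to the outcome $n=i$ and mass $\frac12$ to the outcome $X_T=0$. This is a martingale measure which dominates $R$. It is compatible, because finitely many assets cannot distinguish $X_T=0$ from a large value of $n$.

**Remark 3.7.** In a fixed numéraire, local boundedness cannot be omitted. Let $d=1$ and $X_t=1$ for $t<T$, and let $X_T$ have full support in $(0,\infty)$ and mean less than $1$. Solvency excludes short sales, and so $Z\equiv1$ is a deflator. The only probability measure $P\ge R$ is $R$ itself, which is not a martingale measure.

The difficulty disappears in the numéraire used by Yan [27]. For arbitrary non-negative semimartingales $S^1,\dots,S^d$ with $d<\infty$ which generate the filtration, put $G:=1+\sum_iS^i$ and $X:=S/G$. Then $X$ is bounded, and the value processes for $S$ are those for $X$ multiplied by $G$. For every maximal deflator $Z$ of $S$, Theorem 3.3 therefore shows that $Z_TG_T/G_0$ is the density of the absolutely continuous part of a martingale measure for $X$. This measure may charge paths on which cash becomes worthless, as in Carr, Fisher, and Ruf [3].

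## 4 Robust Projections and Optimal Claims

Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and continuous, and finite on $(0,\infty)$. As in [9] we write $f(x,y):=yf(x/y)$, extended to a convex and lower semicontinuous function on $[0,\infty)^2$. Let $\mathcal Q$ be a convex set of probability measures $Q\ll R$ whose densities form a weakly compact subset of $L^1(R)$.

**Theorem 4.1.** *For every such $f$ and $\mathcal Q$ there are $P_0\in\mathcal P^*$ and $Q_0\in\mathcal Q$ such that*

$$f(P_0|Q_0)=\inf_{P\in\mathcal P^*}\inf_{Q\in\mathcal Q}f(P|Q).$$

*If $f(x)/x\to\infty$, this value equals the infimum over $\mathcal P\times\mathcal Q$. If $f(x)/x\to0$, it equals*

$$\inf_{Z\in\mathcal Y}\inf_{Q\in\mathcal Q}E_R\Big[f\Big(Z_T,\frac{dQ}{dR}\Big)\Big]. \tag{10}$$

*Proof.* Put $c:=\lim_{x\to\infty}f(x)/x$. If $c=\infty$, then $f(P|Q)<\infty$ implies $P\ll R$, and so the two infima coincide. If they are infinite, any pair is minimizing. Otherwise we apply Theorem 2.6 of [9]. It states that for $c=\infty$ and our set $\mathcal Q$ the minimum is attained on any convex set of measures $P\ll R$ which is closed in variation. The class $\mathcal P$ is closed because $X$ is locally bounded.

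If $c<\infty$, then subtracting $cx$ from $f(x)$ lowers every divergence by $c$. So let $c=0$. Then $f(\cdot,y)$ is non-increasing, and (1) gives $f(P|Q)=E_R[f(Z^P_T,dQ/dR)]$. By Theorem 3.3, our infimum equals (10), and it is attained as soon as (10) is attained.

For the latter we follow [9], Theorem 4.5. Take a minimizing sequence $(Z^n,\psi_n)$, where $\psi_n=dQ_n/dR$. Passing to forward convex combinations we may assume that $\psi_n\to\psi$ in $L^1(R)$ and almost surely, where $\psi$ is the density of some $Q_0\in\mathcal Q$. By Föllmer and Kramkov [10], Lemma 5.2, further convex combinations of the $Z^n$ are Fatou convergent to a supermartingale $Z$, with almost sure convergence at time $T$. Fatou convergence preserves the supermartingale property of the products $Z^nV$, and so $Z\in\mathcal Y$. By convexity the new sequence is still minimizing.

For $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $f(x,y)+\varepsilon x+c_\varepsilon y\ge0$. Fatou's lemma yields

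$$E_R[f(Z_T,\psi)]\le\liminf_nE_R[f(Z^n_T,\psi_n)]+\varepsilon,$$

and we let $\varepsilon\downarrow0$. ∎

We now turn to the utility functional (2). Let $u:(0,\infty)\to\mathbb R$ be strictly increasing, strictly concave, and continuously differentiable, with $u'(0+)=\infty$ and $u'(\infty)=0$. Put $I:=(u')^{-1}$ and $I(\infty):=0$. Let $v(y):=\sup_{x>0}\{u(x)-xy\}$ and $v_\lambda(y):=v(\lambda y)$. Then $v_\lambda(y)/y\to0$ as $y\to\infty$.

**Assumption 4.2.** We have $d<\infty$ and $\mathcal P_e\neq\emptyset$. A set which is null for all $Q\in\mathcal Q$ is null for $R$. For every $\lambda>0$ and every $Q\in\mathcal Q$ with $Q\approx R$ there is $P\in\mathcal P_e$ such that $v_\lambda(P|Q)<\infty$.

Fix an initial capital $x_0>0$. Under Assumption 4.2, Theorems 2.2 and 2.6 of Schied and Wu [25] provide a value process $\hat V\in\mathcal V(x_0)$ and a number $\lambda_0>0$ such that

$$U(\hat V_T)=\max_{V\in\mathcal V(x_0)}U(V_T)=\inf_{Z\in\mathcal Y}\inf_{Q\in\mathcal Q}E_R\Big[v_{\lambda_0}\Big(Z_T,\frac{dQ}{dR}\Big)\Big]+\lambda_0x_0\in\mathbb R. \tag{11}$$

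We call $(P_0,Q_0)\in\mathcal P^*\times\mathcal Q$ a *least favorable pair* if it minimizes the $v_{\lambda_0}$-divergence. The density $dP_0/dQ_0$ is set to $\infty$ on the part of $P_0$ which is singular to $Q_0$.

**Theorem 4.3.** *Under Assumption 4.2 a least favorable pair exists. For every such pair the following holds, with $H_0:=I(\lambda_0\,dP_0/dQ_0)$.*

*(i) The maximal robust utility is $v_{\lambda_0}(P_0|Q_0)+\lambda_0x_0$.*

*(ii) We have $Q_0\ll P_0$, $E_{P_0}[H_0]=x_0$, and $\hat V_T=H_0$ $Q_0$-almost surely.*

*(iii) There is a predictable process $\theta$ such that $x_0+\int\theta\,dX$ is a $P_0$-martingale with terminal value $H_0$.*

*Proof.* Existence and (i) follow from Theorem 4.1 and (11). Put $Z:=Z^{P_0}$ and $\psi_0:=dQ_0/dR$. By the definition of $v$ and Theorem 3.3 (i),

$$U(\hat V_T)\le E_{Q_0}[u(\hat V_T)]\le v_{\lambda_0}(P_0|Q_0)+\lambda_0E_R[Z_T\hat V_T;\psi_0>0]\le v_{\lambda_0}(P_0|Q_0)+\lambda_0x_0. \tag{12}$$

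By (i) we have equality throughout. Equality in the second step means that $Z_T>0$ and $\hat V_T=I(\lambda_0Z_T/\psi_0)$ $Q_0$-almost surely. Equality in the third gives

$$E_{P_0}[H_0]=E_R[Z_T\hat V_T;\psi_0>0]=E_R[Z_T\hat V_T]=x_0, \tag{13}$$

since $H_0$ vanishes on the singular part. This proves (ii).

By Lemma 3.4 there are $\pi^n\in\Pi$ such that $x_0V_T^{\pi^n}\to\hat V_T$ in $R$-probability. As in the proof of Theorem 3.3 (i), we may take $x_0V^{\pi^n}$ to be a non-negative local martingale under $P_0$. Stop it so as to obtain a $P_0$-martingale $W^n$ which differs from it with probability at most $1/n$.

On $\{H_0>0\}$ the measure $P_0$ is absolutely continuous with respect to $Q_0$, and so $(H_0-W^n_T)^+\to0$ in $P_0$-probability. By dominated convergence this also holds in $L^1(P_0)$. Since $E_{P_0}[W^n_T]=x_0=E_{P_0}[H_0]$, we obtain $W^n_T\to H_0$ in $L^1(P_0)$.

A theorem of Yor [28] (see also Delbaen and Schachermayer [6]) states that the terminal values of those stochastic integrals with respect to a given $\mathbb R^d$-valued local martingale which are martingales form a closed subspace of $L^1$. This gives (iii). ∎

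Thus the investor obtains the same utility as a classical investor with model $Q_0$ in a complete market with pricing measure $P_0$. The mass which is missing from the supermartingale solution sits on scenarios that $Q_0$ regards as impossible, and for which the investor accepts zero wealth.

**Example 4.4.** For Lévy models the loss of mass is discussed by Hurd [13]. Let $L_t$ be the sum of a drift $bt$ with $b>0$ and a compound Poisson process with Lévy measure $(1+2y)\,dy$ on $(-\frac12,\frac12)$. Let $R$ be the law of the solution of

$$dX=X_-(1-X_-)\,dL,\qquad X_0=\tfrac12.$$

Take $u=\log$, $x_0=1$, and $\mathcal Q=\{R\}$. Define $P_0$ in the same way as $R$, but with Lévy measure

$$1_{(-1/2,1/2)}(y)\,dy+2b\,\delta_{-1/2}.$$

This makes $L$, and hence $X$, a martingale. A predictable linear bound which holds for almost all jump sizes in $(-\frac12,\frac12)$ extends to the size $-\frac12$, and the time after the first such jump is an $R$-evanescent set. So $P_0\in\mathcal P^*$. Moreover,

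$$Z^{P_0}_T=e^{-2bT}\prod_{t\le T}(1+2\Delta L_t)^{-1}=1/\mathcal E(2L)_T.$$

Hence $\hat V=\mathcal E(2L)$ is optimal and $(P_0,R)$ is least favorable. The singular part of $P_0$ has mass $1-e^{-2bT}$.

## 5 Least Favorable Martingale Measures as Pricing Rules

The measure constructed in Theorem 3.3 freezes prices after $\zeta$. It may therefore violate the arbitrage bounds for derivatives. In this section we replace the constant continuation by one which is taken from the model. We equip $\Omega$ with the Skorokhod topology.

**Assumption 5.1.** We have $d<\infty$, and $X$ takes values in a cube $[0,c]^d$ $R$-almost surely. There are $P^\circ\in\mathcal P_e$ and a continuous non-decreasing function $\varphi$ with $\varphi(0)=0$ such that

$$E_{P^\circ}\big[|X_t-X_s|^2\,\big|\,\mathcal F_s\big]\le\varphi(t-s)\qquad(s\le t). \tag{14}$$

Condition (14) holds if the predictable quadratic variation of $X$ under $P^\circ$ grows at a bounded rate. In Example 4.4 such a measure is obtained by raising the intensity of the negative jumps by a constant factor.

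**Theorem 5.2.** *Let Assumption 5.1 hold. Let $Z\in\mathcal Y$ and $\hat V\in\mathcal V(x_0)$ satisfy $\hat V_T>0$ $R$-almost surely and $E_R[Z_T\hat V_T]=x_0$. Then there is $P\in\mathcal P^*$ with $Z^P_T=Z_T$ such that*

$$E_P[B]+E_R[Z_T(V_T-B)]\le x \tag{15}$$

*whenever $B$ is bounded and continuous on $\Omega$, $V\in\mathcal V(x)$, and $V_T\ge B$ $R$-almost surely.*

The hypotheses imply $Z_0=1$. We take $\bar P$, $J$, and $\Sigma$ from the proof of Theorem 3.3 and write $\bar\omega=(\omega,t)$ for points with $t\le T$. The continuation will be built from conditional laws of the future, in the spirit of the prediction process of Knight [18].

Let $\mathcal C$ be the set of laws $\kappa$ on $D([0,\infty);[0,c]^d)$ under which the coordinate process is a martingale satisfying (14) in its own filtration. This set is convex, and its members have no fixed discontinuities. It is tight by Ethier and Kurtz [7], Theorem 3.8.6. The defining conditions pass to a weak limit at a dense set of times, and then at all times by right-continuity. So $\mathcal C$ is compact. The mean initial value $b(\kappa):=\int y(0)\,\kappa(dy)$ is a continuous affine function on $\mathcal C$.

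If $\omega$ has a left limit at $t$, let $\omega\oplus_ty$ be the path which equals $\omega$ on $[0,t)$ and $y(\cdot-t)$ on $[t,T]$. For bounded continuous $B$ put

$$B(\omega,t,\kappa):=\int B(\omega\oplus_ty)\,\kappa(dy).$$

The map $y\mapsto\omega\oplus_ty$ is continuous at every $y$ which does not jump at $T-t$. Hence $B(\omega,t,\cdot)$ is continuous and affine on $\mathcal C$.

For a stopping time $\tau\le T$, let $K_\tau$ be the conditional law of $(X_{(\tau+s)\wedge T})_{s\ge0}$ given $\mathcal F_\tau$ under $P^\circ$. Approximating $\tau$ from above by stopping times with finitely many values, we see that $K_\tau\in\mathcal C$ almost surely. We choose a version with values in $\mathcal C$. If $B$ and $V$ are as in the theorem, then $V$ is a $P^\circ$-supermartingale, and so

$$B(\omega,\tau,K_\tau)=E_{P^\circ}[B|\mathcal F_\tau]\le V_\tau\qquad R\text{-a.s.} \tag{16}$$

We first construct a continuation without a jump, and then one whose mean jump is $J$.

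**Lemma 5.3.** *There is a predictable map $\kappa^0$ with values in $\mathcal C$ such that, $\bar P$-almost everywhere on $\{\zeta\le T\}$, the law $\kappa^0(\omega,t)$ starts at $\omega(t-)$. For all $B$ and $V$ as in Theorem 5.2 it satisfies $B(\omega,t,\kappa^0)\le V_{t-}$ almost everywhere on this set.*

*Proof.* Let $s_n$ be the largest number of the form $jT2^{-n}$ which is smaller than $t$. In a compact metric space a cluster point can be chosen as a Borel function of the sequence. Let $\kappa^0(\omega,t)$ be such a cluster point of $(K_{s_n}(\omega))$. This map is predictable.

By (4), for $\bar P$-almost all $(\omega,t)$ and all $n$, the law $K_{s_n}(\omega)$ starts at $\omega(s_n)$, and (16) holds at time $s_n$. By Theorem 2.3, $\omega(s_n)\to\omega(t-)$ and $V_{s_n}\to V_{t-}$. This gives the first claim.

Suppose that $y_n\to y$, that $y_n(0)=\omega(s_n)$, and that $y$ does not jump at $T-t$. Write

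$$\omega\oplus_{s_n}y_n=\omega(\cdot\wedge s_n)+\big[y_n((\cdot-s_n)^+)-y_n(0)\big].$$

On $[0,\infty)$ the first term converges uniformly, and the second converges in the Skorokhod topology. The first limit jumps only before $t$, the second only after $t$, and neither jumps at $T$. Hence $\omega\oplus_{s_n}y_n\to\omega\oplus_ty$ in $\Omega$. By the extended continuous mapping theorem, $B(\omega,s_n,K_{s_n})\to B(\omega,t,\kappa^0)$ along a subsequence for which $K_{s_n}\to\kappa^0$. This gives the second claim. ∎

**Lemma 5.4.** *There is a predictable map $\kappa$ with values in $\mathcal C$ such that each of the following statements holds $\bar P$-almost everywhere on $\{\zeta\le T\}$.*

*(i) $b(\kappa)=X_-+J$.*

*(ii) If $\pi$ is predictable and satisfies (8) $R$-almost surely, then $\pi\cdot(y(0)-X_-)\ge-1$ for $\kappa$-almost all $y$.*

*(iii) If $B$ and $V$ are as in Theorem 5.2, then $B(\omega,t,\kappa)\le V_{t-}+\xi_t\cdot J_t$.*

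*Proof.* Let $(T_j)$ be stopping times with values in $(0,T]\cup\{\infty\}$ whose graphs exhaust the jumps of $X$ under $R$. Define a finite measure $m$ on the product of the predictable $\sigma$-field and the Borel $\sigma$-field of $\mathcal C$ by

$$\int h\,dm:=E_{\bar P}[h(\bar\omega,\kappa^0);\zeta\le T]+\sum_j2^{-j}E_R[h(\omega,T_j,K_{T_j});T_j\le T].$$

Disintegrate $m$ into its first marginal and a probability kernel $F(\bar\omega,\cdot)$ on $\mathcal C$. Let $\mathcal S(\bar\omega)$ be the closed convex hull of the support of $F(\bar\omega,\cdot)$. It is described by the inequalities $\ell\le\operatorname{ess\,sup}_{F(\bar\omega,\cdot)}\ell$, where $\ell$ runs through a countable dense set of continuous affine functions on $\mathcal C$. So $\mathcal S$ has a measurable graph. This graph carries $m$. Hence $\kappa^0\in\mathcal S$ holds $\bar P$-almost everywhere, and $K_{T_j}\in\mathcal S(\omega,T_j)$ holds $R$-almost surely on $\{T_j\le T\}$.

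Consider the compact convex set $\Gamma:=b(\mathcal S)-X_-\subseteq\mathbb R^d$. It contains $0$ $\bar P$-almost everywhere, and $R$-almost surely it contains $\Delta X_t$ at every jump time. For $\theta\in\mathbb Q^d$ the set

$$A_\theta:=\{\theta\cdot z\ge-1\text{ for all }z\in\Gamma\}$$

is predictable, and $\theta1_{A_\theta}\in\Pi$. By (9) we have $\theta\cdot J\ge-1$ almost everywhere on $A_\theta$. But if $0\in\Gamma$ and $J\notin\Gamma$, then strict separation yields a rational $\theta$ with $\theta\cdot J<-1<\min_{z\in\Gamma}\theta\cdot z$. Thus $J\in\Gamma$ almost everywhere. The measurable selection theorem (Castaing and Valadier [4], Theorem III.22) now provides $\kappa\in\mathcal S$ with property (i). After a change on a $\bar P$-null set, $\kappa$ is predictable.

Suppose that a measurable set carries $m$ and has closed convex sections in $\mathcal C$. Then $\bar P$-almost every section contains the support of $F$, hence $\mathcal S$, and hence $\kappa$. We apply this twice. The sections

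$$\{\kappa':\ \pi_t\cdot(y(0)-X_{t-})\ge-1\ \ \kappa'\text{-a.s.}\}$$

contain $\kappa^0$ and, at the jump times, $K_{T_j}$. This gives (ii). The sections

$$\{\kappa':\ B(\omega,t,\kappa')\le V_{t-}+\xi_t\cdot(b(\kappa')-X_{t-})\}$$

contain $\kappa^0$ by Lemma 5.3 and $K_{T_j}$ by (16). Together with (i) this gives (iii). ∎

*Proof of Theorem 5.2.* Draw $(\omega,\zeta)$ according to $\bar P$. If $\zeta=\infty$, keep the path $\omega$. Otherwise draw $y$ according to $\kappa(\omega,\zeta)$ and take the path $\omega\oplus_\zeta y$. Let $P$ be the law of the resulting process $X'$.

*Martingale property.* Let $s<t$, and let $G$ be a bounded measurable function of $(X'_r)_{r\le s}$. On $\{\zeta\le s\}$ the conditional expectation of $G(X'_t-X'_s)$ given $(\omega,\zeta)$ vanishes, because $\kappa$ is the law of a martingale. On $\{\zeta>s\}$ the variable $G$ depends only on $\omega$, and by Lemma 5.4 (i) the conditional expectation is $G(\tilde X_t-\tilde X_s)$. Its integral over $\{\zeta>s\}$ vanishes, since $\tilde X$ is a bounded local martingale by Theorem 2.3. Thus $X$ is a $P$-martingale in its own filtration, and by right-continuity also in $(\mathcal F_t)$.

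*The price inequality.* By Lemma 5.4 (iii) and the supermartingale property of $\tilde V$,

$$E_P[B]\le E_R[Z_TB]+E_{\bar P}[\tilde V_T;\zeta\le T]\le E_R[Z_TB]+x-E_R[Z_TV_T].$$

This is (15).

*The singular part.* Since $\hat V$ is a non-negative $P^\circ$-supermartingale with $\hat V_T>0$, almost all its paths are bounded away from zero. Let $\hat\xi$ be its strategy, and put $\hat\pi:=\hat\xi/\hat V_-$. Then $R$-almost surely $\hat\pi_t\cdot\Delta X_t>-1$ for all $t$. Hence, for $q\le T$,

$$N_q:=\{\hat\pi_t\cdot\Delta X_t=-1\text{ for some }t\le q\}\cup\{\tau_k<q\text{ for all }k\}$$

is an $R$-null set in $\mathcal F_q$. We claim that almost surely

$$X'\in N_q\qquad\text{for all }q\in[\zeta,T]. \tag{17}$$

On $\Sigma$, Corollary 2.6 and Lemma 2.4 (ii) give $\hat\pi_\zeta\cdot J_\zeta=-1$. By Lemma 5.4, the variable $\hat\pi_\zeta\cdot\Delta X'_\zeta$ is at least $-1$ and has conditional mean $-1$. So it equals $-1$. Outside $\Sigma$ we have $\tau_k(\omega)<\zeta$ for all $k$. Since $X'$ agrees with $\omega$ before $\zeta$, the value of $\hat\pi_\zeta$, and in the second case the values of the $\tau_k$, are the same for both paths. This proves (17). The contribution of $\{\zeta\le T\}$ to $P$ is therefore carried by $N_T$, and so $Z^P_T=Z_T$.

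*Compatibility.* The set $N:=\bigcup_{q\in\mathbb Q\cap(0,T)}N_q\times(q,T]$ is predictable and $R$-evanescent. By (17) it covers all times after $\zeta$. Every $\pi\in\Pi$ satisfies (8) before $\zeta$, as in the proof of Theorem 3.3, and at $\zeta$ by Lemma 5.4 (ii). Thus $P\in\mathcal P^*$. ∎

**Corollary 5.5.** *Let Assumptions 4.2 and 5.1 hold, and suppose that the optimal value process satisfies $\hat V_T>0$ $R$-almost surely. This is the case if all measures in $\mathcal Q$ are equivalent to $R$. Then there is a least favorable pair $(P_0,Q_0)$ with the following properties.*

*(i) $P_0$ is the weak limit of a sequence of equivalent martingale measures.*

*(ii) Derivatives traded at their $P_0$-expectations do not increase the robust utility. That is, if $B$ is bounded and continuous, $V\in\mathcal V(x)$, $V_T+B\ge0$ $R$-almost surely, and $x+E_{P_0}[B]\le x_0$, then $U(V_T+B)\le U(\hat V_T)$.*

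*Proof.* Take any least favorable pair $(P',Q_0)$ and put $Z:=Z^{P'}$. Theorem 4.3 (ii) gives $\hat V_T>0$ $Q_0$-almost surely, which settles the case of equivalent models. By (13) we can apply Theorem 5.2. The resulting measure $P_0$ has the same absolutely continuous part as $P'$, so $(P_0,Q_0)$ is again least favorable.

Let $B\ge0$ be bounded and continuous. By the superhedging theorem (Kramkov [19]), $B$ is dominated by $V_T$ for some $V\in\mathcal V(x)$ with $x=\sup_{P\in\mathcal P_e}E_P[B]$. So (15) gives $E_{P_0}[B]\le\sup_{P\in\mathcal P_e}E_P[B]$. Adding constants extends this to all bounded continuous $B$. By the Hahn–Banach theorem, $P_0$ lies in the weak closure of the convex set $\mathcal P_e$. This proves (i).

For (ii), we apply (15) to $-B$ and obtain $E_R[Z_T(V_T+B)]\le x_0$. As in (12), it follows that

$$U(V_T+B)\le v_{\lambda_0}(P_0|Q_0)+\lambda_0x_0=U(\hat V_T).\qquad∎$$

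Part (ii) says that $E_{P_0}[B]$ is a marginal utility based price, in the robust analogue of the sense of Hugonnier, Kramkov, and Schachermayer [12]. Such prices need not be unique when the dual optimizer loses mass. The corollary shows that they can be chosen for all bounded continuous claims at once by a single countably additive martingale measure.

**Example 5.6.** Condition (14) cannot be omitted from Theorem 5.2. We modify the one-period example in [20], Section 5. Let $T=3$ and $X_t=1$ for $t<1$. At time $1$ the price jumps to $2$ with probability $\frac9{10}$, and to $\frac12+\frac1{4n}$ with probability $\frac1{10}2^{-n}$ for $n\ge1$. In the latter case it jumps once more, at time $1+\frac1n$, by $\pm\frac14$ with equal probabilities. The price is bounded, and $\mathcal P_e\ne\emptyset$.

Put $\hat V_t:=1+2\Delta X_1\,1_{\{t\ge1\}}$ and $Z:=1/\hat V$. Then $E_R[Z_1]=0.7$ and $E_R[Z_1\Delta X_1]=0.15$. Solvency at time $1$ requires $\pi_1\le2$, and so $E_R[Z_1(1+\pi_1\Delta X_1)]\le1$. After time $1$ the price is an $R$-martingale. Hence $Z\in\mathcal Y$, and $Z_T\hat V_T=1$. The construction in Theorem 3.3 puts the missing mass $0.3$ on the path which jumps to $\frac12$ and stays there.

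The atoms of $R$ have no accumulation point in $\Omega$, because two jumps of size at least $\frac14$ cannot merge in the Skorokhod topology. So they form a closed countable set, and every weak limit of equivalent martingale measures is absolutely continuous with respect to $R$. No such limit has density $Z_T$, since $E_R[Z_T]<1$. By the proof of Corollary 5.5 (i), no probability measure $P$ with $Z^P_T=Z_T$ satisfies (15).
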